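\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ham}{\mathsf{ham}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Tight Quadratic Bounds for 2-query Relaxed\\ Locally Decodable Codes over Non-binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Relaxed Locally Decodable Code (RLDC) with perfect completeness encodes $n$ bits so that each of them can be read from a codeword with a few queries. If a small constant fraction of the codeword is corrupted, the decoder must give the right bit or abort with probability at least $\alpha$. Block, Blocki, Cheng, Grigorescu, Li, Zheng, and Zhu (CCC 2023) proved that binary $2$-query codes of this kind have exponential length for constant $\alpha>1/2$, and asked about larger alphabets.

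We prove that over every constant alphabet and for every constant $\alpha>0$, such $2$-query codes have length $\Omega(n^2)$, even with adaptive decoders. We also construct a ternary one of length $O(n^2)$ for a small constant $\alpha>0$. In this regime the optimal length is therefore $\Theta(n^2)$, with no logarithmic gap. The construction uses a good locally testable code with a large abelian group of symmetries to give each message bit a locally checkable certificate of linear size.

We then show that nearly quadratic length ends at $\alpha=1/2$. For every $\alpha<1/2$, length $n^2\,\mathrm{polylog}(n)$ is achievable over some constant alphabet. For every $\alpha>1/2$, each constant alphabet requires length $n^{2+\Omega(1)}$, and ternary codes with non-adaptive decoders require length $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}
A Locally Decodable Code (LDC) \cite{KT} encodes an $n$-bit message into $m$ symbols so that any one message bit can be recovered from a few symbols of a corrupted codeword. The main question is how small $m$ can be. With two queries and a binary alphabet the answer is $2^{\Theta(n)}$ \cite{KdW}. Three queries allow subexponential length \cite{Yek,Efr}, but no construction of polynomial length is known with constant query complexity and constant alphabet size.

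Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan \cite{BGHSV} found that polynomial length is possible once the decoder may give up on corrupted inputs.

\begin{definition}\label{def:rldc}
A code $C\colon\{0,1\}^n\to\Sigma^m$ is a \emph{$(q,\delta,\alpha)$-RLDC} if it has a randomized decoder $\Dec$, making at most $q$ queries and with outputs in $\{0,1,\bot\}$, such that the following hold for all $x\in\{0,1\}^n$ and $i\in[n]$.
\begin{enumerate}
\item (Perfect completeness.) $\Pr[\Dec(i,C(x))=x_i]=1$.
\item (Relaxed decoding.) If $y\in\Sigma^m$ differs from $C(x)$ in at most $\delta m$ positions, then $\Pr[\Dec(i,y)\in\{x_i,\bot\}]\ge\alpha$.
\end{enumerate}
The decoder is \emph{non-adaptive} if its queries do not depend on the answers it receives. When we explicitly allow \emph{completeness error $\eta$}, the probability in the first item need only be at least $1-\eta$.
\end{definition}

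Every constant $\alpha>0$ is meaningful here. Running the decoder $t$ times, and aborting unless all runs agree, replaces $\alpha$ by $1-(1-\alpha)^t$ at the cost of more queries.

Answering a question of Gur and Lachish \cite{GL}, Block et al.~\cite{BBC} proved that binary $(2,\delta,1/2+\eps)$-RLDCs have length $2^{\Omega(n)}$. Their proof examines the four entries of the decoder's truth table, and they left larger alphabets open. Their bound has since been extended to linear codes over finite fields \cite{GKMM}. Their reduction to LDCs has been extended to non-adaptive decoders with $1-\alpha<|\Sigma|^{-2}$ \cite{CLM}. The lower bounds for general $q$-query RLDCs have the form $n^{1+\Omega(1/q)}$, and the exponent in the most recent one is $1+\frac{1}{(2+\eps)q}$ \cite{GGS}.

\subsection{Our Results}
We determine the optimal length of $2$-query RLDCs, up to a constant factor, for every constant non-binary alphabet and all sufficiently small constants $\delta,\alpha$.

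\begin{theorem}\label{thm:lower}
Let $C\colon\{0,1\}^n\to\Sigma^m$ be a possibly adaptive $(2,\delta,\alpha)$-RLDC with $\delta,\alpha>0$. Then $m=\Omega_{|\Sigma|,\delta,\alpha}(n^2)$. The same holds with completeness error $\eta<\alpha/2$, with a constant that also depends on $\eta$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $\delta_0,\alpha_0>0$ such that for every $n$ there is a non-adaptive $(2,\delta_0,\alpha_0)$-RLDC $C\colon\{0,1\}^n\to\{0,1,2\}^m$ with $m=O(n^2)$.
\end{theorem}

Thus the optimal length is $\Theta(n^2)$ for all constants $|\Sigma|\ge3$, $0<\delta\le\delta_0$ and $0<\alpha\le\alpha_0$. The constant $\alpha_0$ is small, so one may ask how large $\alpha$ can be at nearly quadratic length. If the alphabet may be any constant, the threshold is $1/2$.

\begin{theorem}\label{thm:half}
\leavevmode
\begin{enumerate}
\item[(a)] For every $0<\alpha<1/2$ there are $\delta>0$ and a finite alphabet over which non-adaptive $(2,\delta,\alpha)$-RLDCs of length $n^2\,\mathrm{polylog}(n)$ exist.
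\item[(b)] For every finite $\Sigma$ and all $\delta,\eps>0$ there is $\gamma>0$ such that every possibly adaptive $(2,\delta,1/2+\eps)$-RLDC over $\Sigma$ has length $\Omega(n^{2+\gamma})$.
\end{enumerate}
\end{theorem}

Finally, for non-adaptive decoders we extend the exponential bound of \cite{BBC} to three symbols, in its full range of $\alpha$.

\begin{theorem}\label{thm:ternary}
Every non-adaptive $(2,\delta,1/2+\eps)$-RLDC $C\colon\{0,1\}^n\to\{0,1,2\}^m$ has $m=2^{\Omega_{\delta,\eps}(n)}$.
\end{theorem}

Block et al.\ pointed to a transition from exponential to polynomial length as the number of queries grows. By Theorems~\ref{thm:upper} and~\ref{thm:ternary}, such a transition already occurs with two non-adaptive queries and three symbols, as $\alpha$ decreases.

Most of the work for Theorem~\ref{thm:upper} goes into the following statement. It gives a good code in which each message bit has a proof of proximity of linear size. We write $\ham$ for relative Hamming distance.

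\begin{proposition}\label{prop:cert}
There are absolute constants $\Delta,\zeta>0$ with the following property. For every $n$ there is a linear code $\Enc\colon\F_2^n\to\F_2^N$ with $N=O(n)$ and relative distance at least $\Delta$. For each $i\in[n]$ there is a list $\Psi_i$ of $O(n)$ Boolean constraints of arity $O(1)$, on a bit $b$, a word $w\in\F_2^N$, and auxiliary variables, such that for every $x$:
\begin{enumerate}
\item $(b,w)=(x_i,\Enc(x))$ extends to an assignment satisfying all of $\Psi_i$;
\item every assignment with $b\ne x_i$ and $\ham(w,\Enc(x))\le\Delta/8$ violates at least a $\zeta$ fraction of $\Psi_i$.
\end{enumerate}
\end{proposition}

\subsection{Technical Overview}
\paragraph{Three Kinds of Query Pairs.}
To prove Theorem~\ref{thm:lower}, we predict each $x_i$ from a random sample of $O(\sqrt m)$ codeword symbols. Call a coordinate \emph{light} if it is queried with probability $O(1/m)$, and \emph{heavy} if it is queried with probability more than $1/\sqrt m$. There are at most $\delta m$ non-light coordinates, so relaxed decoding applies to every way of guessing their values. Guessing handles the pairs with no light endpoint. A heavy coordinate has enough sampled neighbors to estimate the contribution of its light neighbors under each guess.

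The remaining pairs join a light coordinate to a non-heavy one. We cannot estimate their contribution under all guesses at once. However, they are spread out enough for the sample to estimate their contribution on the \emph{true} codeword. This suffices because, by completeness, these pairs do not vote for the wrong bit on the true codeword.

\paragraph{Certificates from Symmetry.}
Let $\cT$ be a good locally testable code of length $N$, preserved by a permutation $h$ of the coordinates whose cycles all have odd prime length $p$. Every $w\in\cT$ can be written as
\[w=z+(1+h)\pi,\qquad z,\pi\in\cT,\]
where $z$ is constant on each cycle and records the parity of $w$ on that cycle. This identity and the membership $\pi\in\cT$ can be tested locally. A claim about the parity of $w$ on one cycle thus becomes a claim about $z$. Since $z$ has only $N/p$ entries, we can afford a general-purpose proof of proximity for it.

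We build $\cT$ with a free action of $\mathbb{Z}_p^2$, where $p=N^{\Omega(1)}$. The parities along all lines of a plane determine a word, so we can take $n$ such parities as the message bits. Rewriting the constraints as 1-in-3 clauses then gives a decoder that makes two queries over three symbols.

\paragraph{The Role of One Half.}
An adversary can copy all non-light coordinates from a codeword with the opposite value of $x_i$. So if $\alpha>1/2$, most query pairs have a light endpoint. A spectral bound shows that the other endpoint almost always has query probability $\Omega(n/(m\log m))$. This lets us puncture the code to $O(m\log m/n)$ coordinates and still decode with constantly many queries, which gives Theorem~\ref{thm:half}(b). With three symbols and a non-adaptive decoder, a quadratic polynomial in the light coordinates already correlates with $x_i$, which gives Theorem~\ref{thm:ternary}.

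\subsection{Open Questions}
\paragraph{Below One Half.} Is length $O(n^2)$ achievable for every $\alpha<1/2$ over some constant alphabet? We also do not know what happens at $\alpha=1/2$.

\paragraph{Above One Half.} We do not determine the optimal length for $\alpha>1/2$ over general alphabets. The first cases not covered by Theorem~\ref{thm:ternary} are adaptive decoders over three symbols and non-adaptive decoders over four.

\subsection{Other Related Work}
\paragraph{Lower Bounds.}
Decoding from a random sample goes back to Katz and Trevisan \cite{KT}, whose bound for $2$-query LDCs is also quadratic. Combining it with guesses for frequently queried coordinates is due to Gur and Lachish \cite{GL}; see also \cite{DGL}. Goldberg, Gur, and Saraogi \cite{GGS} estimate output probabilities from a sample and apply Fano's inequality bit by bit, as we do. Our addition is the treatment of the pairs that are evaluated only on the true codeword. Overwriting a small set with a codeword of the opposite bit is the attack used in \cite{BBC}. Lemma~\ref{lem:spectral} is a weighted form of the known matrix Khintchine proof of the bound of \cite{KdW}; see \cite{AGKM} for this method.

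\paragraph{Constructions.}
The layout of our codes, with copies of a base codeword followed by one proof per message bit, comes from \cite{BGHSV}. Gur, Minzer, Weissenberg, and Zheng \cite{GMWZ} obtained $3$-query RLDCs with $\alpha=2/3$ and length $n^2\,\mathrm{polylog}(n)$ over a constant alphabet. Theorem~\ref{thm:half}(a) is a short deduction from their decodable PCP.

The general-purpose proofs that we know of are too long for Theorem~\ref{thm:upper}. Even the recent PCPs of Gay and Jeronimo \cite{GJ}, which are also built from good locally testable codes, have logarithmic overhead. Our base code is that of Dinur, Evra, Livne, Lubotzky, and Mozes \cite{DELLM} (see also Panteleev and Kalachev \cite{PK}), placed on a group with a large center. The word $\pi$ above is analogous to the quotient polynomial in algebraic proofs of proximity \cite{BS}.

\section{Preliminaries}
Throughout, $\sigma=|\Sigma|$. A \emph{$\rho$-sample} of a set contains each element independently with probability $\rho$. The \emph{advantage} of a guess for a bit is its success probability minus $1/2$. Expectations over $x$ and $i$ are uniform.

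\begin{lemma}\label{lem:info}
Let $C\colon\{0,1\}^n\to\Sigma^m$, let $x$ be uniform, and let $S\subseteq[m]$ be a random set independent of $x$. Suppose that $k$ of the bits $x_i$ can each be guessed from $(S,C(x)_S)$ with advantage at least $a>0$. Then $k=O_{a,\sigma}(\E|S|)$.
\end{lemma}
\begin{proof}
Let $H_2$ be the binary entropy function. Fano's inequality and the independence of the bits give $k(1-H_2(1/2+a))\le I(x;C(x)_S\mid S)\le\E|S|\log_2\sigma$.
\end{proof}

We use the following results from the literature.

\begin{fact}[{Matrix Khintchine inequality \cite[Theorem 4.1.1]{Tro}}]\label{fact:khin}
For real $d\times d$ matrices $A_1,\dots,A_n$ and independent uniform signs $\eps_i$, we have $\E\|\sum_i\eps_iA_i\|\le\sqrt{2n\ln(2d)}\,\max_i\|A_i\|$.
\end{fact}

\begin{fact}[{Selberg; see \cite[Section 4.4]{Lub}}]\label{fact:selberg}
As $p$ ranges over the primes, the Cayley graphs of $\mathrm{SL}_2(\F_p)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have spectral gap bounded away from zero.
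\end{fact}

For a linear code $B\subseteq\F_2^D$, let $B\otimes B$ be the space of $D\times D$ matrices whose rows and columns all lie in $B$.

\begin{fact}[{Agreement testable tensor codes \cite[Definition 2.8 and Section 5]{DELLM}}]\label{fact:tensor}
There are $\beta,\kappa>0$ and $d_0\in\mathbb{N}$ such that, for every large enough multiple $D$ of $d_0$, some linear code $B\subseteq\F_2^D$ has rate at least $0.95$, relative distance at least $\beta$, and the following property. If all rows of $R$ and all columns of $R'$ lie in $B$, then some $W\in B\otimes B$ satisfies
\[\kappa D\bigl(\#\{r:W(r,\cdot)\ne R(r,\cdot)\}+\#\{s:W(\cdot,s)\ne R'(\cdot,s)\}\bigr)\le\#\{(r,s):R(r,s)\ne R'(r,s)\}.\]
\end{fact}

\begin{fact}[{Quasilinear proofs of proximity \cite{BS}, \cite[Section 9]{Din}}]\label{fact:pcpp}
For every Boolean circuit of size $s$ there is a list of $s\,\mathrm{polylog}(s)$ constraints of arity $O(1)$, on the inputs and auxiliary Boolean variables, with the following properties. Each accepted input extends to a satisfying assignment. If an input has relative distance at least $a$ from all accepted inputs, then every extension violates an $\Omega(a)$ fraction of the constraints.
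\end{fact}

The last fact is needed only for Theorem~\ref{thm:half}(a).

\begin{fact}[{Decodable PCPs \cite[Theorem 1.6 and Section 3.3]{GMWZ}, in the label-cover form of their Definition 1.16}]\label{fact:dpcp}
For every $\eps>0$ there is $L$ such that the following holds for every fixed alphabet $\Gamma$. Let $\mathcal{L}\subseteq\Gamma^N$ be recognized by a circuit of size $s$. There is a bipartite constraint graph of size $s\,\mathrm{polylog}(s)$ with $O_{\eps,\Gamma}(1)$ labels. For each $t\in[N]$ there are a distribution $\mathcal{P}_t$ on its edges and a map $D_t$ from a left vertex and its label to $\Gamma$. Choose $t$ uniformly and $(u,v)\sim\mathcal{P}_t$.
\begin{enumerate}
\item For each $z\in\mathcal{L}$ there is a labeling $A$ for which, with probability $1$, the edge $(u,v)$ is satisfied and $D_t(u,A(u))=z_t$.
\item For each labeling $A$ there is a list of at most $L$ words of $\mathcal{L}$ such that the following event has probability at most $\eps$: the edge $(u,v)$ is satisfied, and $D_t(u,A(u))$ differs from $z_t$ for every $z$ in the list.
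\end{enumerate}
\end{fact}

\section{A Quadratic Lower Bound for 2-Query RLDCs}
\subsection{The Query Structure}\label{sec:structure}
Fix $i\in[n]$. All the notation in this subsection depends on $i$. By adding dummy queries, we may assume that the decoder always reads two distinct coordinates. It picks $j\sim\mathcal{D}$, sees a symbol $a$, and picks $k\sim\mathcal{D}_{j,a}$. For an unordered pair $e=\{j,k\}$, define
\[\omega_e=\mathcal{D}(j)\max_a\mathcal{D}_{j,a}(k)+\mathcal{D}(k)\max_a\mathcal{D}_{k,a}(j),\qquad d(j)=\sum_{e\ni j}\omega_e.\]
Then $\sum_e\omega_e\le\sigma$ and $\sum_jd(j)\le2\sigma$. For $b\in\{0,1\}$, let $f_e^b(y)$ be the probability that $\Dec(i,y)$ reads the pair $e$ and outputs $b$. It depends only on the two symbols of $y$ in $e$, and $0\le f_e^b\le\omega_e$.

Put $\lambda=2\sigma/(\delta m)$, and let $\tau\ge\lambda$ be a parameter. A coordinate $j$ is \emph{light} if $d(j)\le\lambda$ and \emph{heavy} if $d(j)>\tau$. Partition the pairs into three classes:
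\begin{itemize}
\item $E_0$: pairs with no light endpoint;
\item $E_1$: pairs with a light endpoint and no heavy endpoint;
\item $E_2$: pairs with one light and one heavy endpoint.
\end{itemize}
Let $P_t^b(y)=\sum_{e\in E_t}f_e^b(y)$. At most $\delta m$ coordinates are not light. Hence relaxed decoding gives, for $b=1-x_i$,
\begin{equation}\label{eq:sound}
P_0^b(y)+P_1^b(y)+P_2^b(y)\le1-\alpha\quad\text{whenever $y$ agrees with $C(x)$ on the light coordinates.}
\end{equation}
For a heavy coordinate $u$, a symbol $a\in\Sigma$, and a $\rho$-sample $S$ of $[m]$, define
\[g_{u,a}^b(y)=\sum_{j\text{ light}}f_{uj}^b(a,y_j),\qquad \widehat g_{u,a}^{\,b}(y)=\frac1\rho\sum_{j\in S\text{ light}}f_{uj}^b(a,y_j),\]
where $a$ is the symbol placed at $u$. Note that $P_2^b(y)=\sum_{u\text{ heavy}}g_{u,y_u}^b(y)$. Also put
\[\Err(y)=\sum_{u\text{ heavy}}\max_{a,b}\bigl|\widehat g_{u,a}^{\,b}(y)-g_{u,a}^b(y)\bigr|,\qquad \widehat P_1^b(y)=\frac1{\rho^2}\sum_{e\in E_1,\ e\subseteq S}f_e^b(y).\]

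\begin{claim}\label{clm:heavy}
For every $y$, we have $\E_S\,\Err(y)\le2\sigma\sqrt{2\sigma\lambda/(\rho\tau)}$.
\end{claim}
\begin{proof}
The estimate $\widehat g_{u,a}^{\,b}$ is unbiased, and its variance is at most $\rho^{-1}\sum_{j\text{ light}}\omega_{uj}^2\le\lambda d(u)/\rho$. Bound the maximum of the $2\sigma$ errors at $u$ by their Euclidean norm. Its expectation is then at most $\sqrt{2\sigma\lambda d(u)/\rho}$. This is at most $d(u)\sqrt{2\sigma\lambda/(\rho\tau)}$, since $d(u)>\tau$. Now sum over $u$.
\end{proof}

\begin{claim}\label{clm:pairs}
For all $y$ and $b$, we have $\E_S|\widehat P_1^b(y)-P_1^b(y)|\le\sqrt{\lambda/\rho^2+2\tau/\rho}$.
\end{claim}
\begin{proof}
Write $f_e=f_e^b(y)$. The estimate is unbiased, and disjoint pairs are sampled independently. So its variance is at most
\[\frac1{\rho^2}\sum_{e\in E_1}f_e^2+\frac1\rho\sum_j\Bigl(\sum_{e\in E_1,\ e\ni j}f_e\Bigr)^2.\]
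Each $e\in E_1$ has a light endpoint, so $f_e\le\lambda$. It has no heavy endpoint, so each inner sum is at most $\tau$. As $\sum_ef_e\le1$, the variance is at most $\lambda/\rho^2+2\tau/\rho$.
\end{proof}

\subsection{Decoding from a Sample}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\tau=1/\sqrt m$ and $\rho=K/\sqrt m$, for a large constant $K$. Since $\eta<1/2$, the code is injective. We may therefore assume that $m$ is large enough for $\rho\le1$ and $\tau\ge\lambda$, as otherwise $n$ is bounded.

Fix $x$ and $i$, and let $y=C(x)$. Define the score of $b\in\{0,1\}$ by
\[s^b=P_1^b(y)+\max_z\Bigl(P_0^b(z)+\sum_{u\text{ heavy}}g_{u,z_u}^b(y)\Bigr),\]
where $z$ ranges over all assignments to the non-light coordinates. Taking the true assignment shows that $s^{x_i}\ge1-\eta$. For $b=1-x_i$, the first term is at most $\eta$ by completeness, and the maximum is at most $1-\alpha$ by~\eqref{eq:sound}. Hence
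\[s^{x_i}-s^{1-x_i}\ge\alpha-2\eta>0.\]

Define $\widehat s^{\,b}$ in the same way, using $\widehat P_1$ and $\widehat g$ in place of $P_1$ and $g$. It can be computed from $(S,y_S)$, and
\[|\widehat s^{\,b}-s^b|\le|\widehat P_1^b(y)-P_1^b(y)|+\Err(y).\]
Our parameters give $\lambda/\rho^2=2\sigma/(\delta K^2)$, $\tau/\rho=1/K$, and $\lambda/(\rho\tau)=2\sigma/(\delta K)$. By Claims~\ref{clm:heavy} and~\ref{clm:pairs}, we can choose $K=K(\sigma,\delta,\alpha,\eta)$ so that $\E_S\sum_b|\widehat s^{\,b}-s^b|\le(\alpha-2\eta)/4$.

By Markov's inequality, the bit with the larger estimated score is $x_i$ with probability at least $3/4$. The distribution of $S$ does not depend on $i$. So Lemma~\ref{lem:info} gives $n=O(\rho m)=O(\sqrt m)$.
\end{proof}

\section{A Ternary 2-Query RLDC of Quadratic Length}
\subsection{Expanders with a Large Center}
A list $a_1,\dots,a_D$ of elements of a finite group $G$, with repetitions allowed, is \emph{$\theta$-expanding} if two conditions hold. It is closed under inversion as a multiset, and the operator sending $\phi$ to $g\mapsto\frac1D\sum_r\phi(a_rg)$ has norm at most $\theta$ on functions of mean zero. Substituting $g^{-1}$ for $g$ gives the same bound for right multiplication. The next proof uses the standard bounded generation argument; see, e.g., \cite{KLN}.

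\begin{lemma}\label{lem:group}
For every $\theta>0$ there is $D_0$ with the following property. For every prime $p\ge5$, there is a group $G$ of order $p^8(p^2-1)^2$ that has a central subgroup $H\cong\mathbb{Z}_p^2$ and a $\theta$-expanding list of length $D_0$.
\end{lemma}
\begin{proof}
Let $U=\F_p^2\times\F_p$ be the Heisenberg group, with product
\[(v,z)(v',z')=(v+v',\ z+z'+\det(v,v')).\]
The group $L=\mathrm{SL}_2(\F_p)$ acts on $U$ by the automorphisms $g(v,z)=(gv,z)$. In $J=U\rtimes L$, the elements $(0,z)$ form a central subgroup of order $p$. Take $G=J\times J$, and let $H$ be the product of the two central subgroups.

Let $t=((1,0),0)\in U$. Its conjugates under $L$ are all the elements $(v,0)$ with $v\ne0$. Moreover,
\[(v,0)(v',0)(-v,0)(-v',0)=(0,\,2\det(v,v')).\]
Since $p$ is odd, every element of $U$ is a product of at most five conjugates of $t$. So every element of $J$ is a product of at most $16$ elements of $L\cup\{t\}$. Let $A$ consist of the four matrices of Fact~\ref{fact:selberg} together with $t^{\pm1}$, in each of the two factors of $G$. Thus $|A|=12$.

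Let $G$ act on $\ell^2(G)$ by left translation. Take a unit vector $\phi$ of mean zero, and put $\xi=\max_{a\in A}\|a\phi-\phi\|$. For either copy of $L$, let $\phi'$ be the component of $\phi$ orthogonal to the $L$-invariant vectors. Fact~\ref{fact:selberg}, applied on each coset $Lg$, gives $\|\phi'\|=O(\xi)$. Hence $\|g\phi-\phi\|\le2\|\phi'\|=O(\xi)$ for all $g\in L$.

By the triangle inequality over at most $32$ factors, $\|g\phi-\phi\|=O(\xi)$ for all $g\in G$. The average of $g\phi$ over $G$ is zero, so $\xi=\Omega(1)$. Since $\E_{a\in A}\langle\phi,a\phi\rangle\le1-\xi^2/24$, the list $A$ has spectral gap bounded below independently of $p$. Add $12$ copies of the identity, which makes the averaging operator positive semidefinite. The list of all products of a large enough fixed number of entries is then $\theta$-expanding.
\end{proof}

\subsection{A Locally Testable Code with Abelian Symmetries}
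The construction and the local correction argument below follow \cite{DELLM}. We give a full proof, using a version of their complex with four vertex classes, because our generators need not satisfy their no-conjugacy condition.

\begin{lemma}\label{lem:ltc}
There is a constant $\Delta>0$ such that, for every prime $p\ge5$, there are a set $X$ of size $N=\Theta(p^{12})$ and a linear code $\cT\subseteq\F_2^X$ with the following properties.
\begin{enumerate}
\item $\cT$ has rate at least $1/2$ and relative distance at least $\Delta$.
\item $\cT$ is defined by a list of $O(N)$ constraints of arity $O(1)$. Every word $w$ violates an $\Omega(\ham(w,\cT))$ fraction of them.
\item The group $H=\mathbb{Z}_p^2$ acts freely on $X$, and this action freely permutes the entries of the list of constraints. In particular it preserves $\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\beta,\kappa,d_0$ from Fact~\ref{fact:tensor}, and apply Lemma~\ref{lem:group} with $\theta=\min(\beta,\kappa)/4$. Repeat the resulting list to obtain a $\theta$-expanding list $a_1,\dots,a_D$, where $D$ is a constant for which Fact~\ref{fact:tensor} supplies a code $B$.

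Let $X=G\times[D]^2$ and $V=G\times\{0,1\}^2$. View $(g,r,s)\in X$ as a square with label $(r,s)$ and corners
\[(g,00),\quad(a_rg,10),\quad(ga_s,01),\quad(a_rga_s,11).\]
Each $v\in V$ is a corner of exactly one square with each label. So a word $w\in\F_2^X$ defines a $D\times D$ matrix $w_v$ at each vertex. Set
\[\cT=\{w:w_v\in B\otimes B\text{ for all }v\in V\},\]
with one constraint for each vertex. The rate is at least $1-4(1-0.95^2)>1/2$. Let $H$ act on $X$ and $V$ by multiplying the $G$-coordinate. These actions are free. Since $H$ is central, they preserve corners and labels. This proves item 3.

For $c\in\{0,1\}$, join $(g,0c)$ to $(a_rg,1c)$ by a \emph{row-$r$ edge}, and join $(g,c0)$ to $(ga_s,c1)$ by a \emph{column-$s$ edge}. For every word, the ends of a row-$r$ edge see the same $r$-th row, and likewise for columns. Let $M$ be the random walk operator of this $2D$-regular multigraph.

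Given $\phi\colon V\to\mathbb{R}$, let $\phi_0$ be its projection onto the functions that are constant on each of the four copies of $G$. The operator $M$ preserves that subspace and has norm at most $\theta$ on its orthogonal complement. By Cauchy--Schwarz,
\[\langle\phi,M\phi\rangle\le\|\phi_0\|^2+\theta\|\phi\|^2\le\Bigl(\frac{|\mathrm{supp}\,\phi|}{|G|}+\theta\Bigr)\|\phi\|^2.\]
Consequently, for any $c>0$,
\begin{equation}\label{eq:support}
\text{if $\phi\ge0$ is nonzero and $M\phi\ge c\phi$ pointwise, then }|\mathrm{supp}\,\phi|\ge(c-\theta)|G|.
\end{equation}

\emph{Distance.} Let $0\ne w\in\cT$, and let $\phi$ be the indicator of $\{v:w_v\ne0\}$. A nonzero matrix in $B\otimes B$ has at least $\beta D$ nonzero rows, $\beta D$ nonzero columns, and $\beta^2D^2$ nonzero entries. Thus $M\phi\ge\beta\phi$. Each square has four corners, so by~\eqref{eq:support} the relative weight of $w$ is at least $\Delta:=(\beta-\theta)\beta^2/4$.

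\emph{Testability.} Suppose $w$ violates the constraints at $k$ vertices. Put $W_v=0$ at these vertices and $W_v=w_v$ elsewhere. Call an edge \emph{disputed} if the matrices at its ends differ on the corresponding row or column. Initially at most $2Dk$ edges are disputed. As long as replacing one $W_v$ by another element of $B\otimes B$ reduces this number, do so. The process stops after at most $2Dk$ steps. Let $\phi(v)$ be the final number of disputed edges at $v$.

We claim that $M\phi\ge(\kappa/2)\phi$. Fix $v$. Let $u_r$ be its row-$r$ neighbor and $u'_s$ its column-$s$ neighbor. Put $R(r,s)=W_{u_r}(r,s)$ and $R'(r,s)=W_{u'_s}(r,s)$. No replacement of $W_v$ leaves fewer than $\phi(v)$ disputed edges at $v$. So by Fact~\ref{fact:tensor}, $R$ and $R'$ differ in at least $\kappa D\phi(v)$ entries.

For each such entry $(r,s)$, consider the corner opposite to $v$ in its square with label $(r,s)$. The matrix at that corner differs in entry $(r,s)$ from $W_{u_r}$ or from $W_{u'_s}$. Hence the column-$s$ edge at $u_r$ or the row-$r$ edge at $u'_s$ is disputed. This proves the claim, since
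\[\kappa D\phi(v)\le\sum_r\phi(u_r)+\sum_s\phi(u'_s)=2D\,(M\phi)(v).\]

If $\phi\ne0$, then~\eqref{eq:support} gives $4Dk\ge|\mathrm{supp}\,\phi|\ge\kappa|G|/4$, so $k=\Omega(|V|)$. If $\phi=0$, then the matrices $W_v$ agree on every square and define a codeword. We have $W_v=w_v$ at all but $(2D+1)k$ vertices, so $\ham(w,\cT)\le(2D+1)k/|G|$. Item 2 holds in both cases.
\end{proof}

\subsection{Linear-size Certificates for Message Bits}
\begin{proof}[Proof of Proposition~\ref{prop:cert}]
By Bertrand's postulate, we can choose $p$ in Lemma~\ref{lem:ltc} so that $2n\le N=O(n)$. The group algebra $\F_2[H]$ acts on $\F_2^X$ by $(hw)(\xi)=w(h^{-1}\xi)$, and it preserves $\cT$. For a subgroup $\Lambda\le H$, let $e_\Lambda=\sum_{h\in\Lambda}h$. Then $(e_\Lambda w)(\xi)$ is the parity of $w$ on the orbit $\Lambda\xi$.

\emph{The encoding.} The group $H$ has $p+1$ subgroups of order $p$, and each non-identity element lies in exactly one of them. Since $p+1$ is even,
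\[\sum_{|\Lambda|=p}e_\Lambda=1+e_H.\]
Also, $e_H$ is a multiple of each $e_\Lambda$. Hence a word killed by all these $e_\Lambda$ is zero. So the parities on orbits of subgroups of order $p$ span the dual space of $\cT$. As $\dim\cT\ge n$, we can choose such subgroups $\Lambda_i$ and $\Lambda_i$-orbits $O_i$, for $i\in[n]$, whose parities are linearly independent on $\cT$. Choose a linear map $\Enc\colon\F_2^n\to\cT$ with
\begin{equation}\label{eq:parity}
\sum_{\xi\in O_i}\Enc(x)(\xi)=x_i\qquad\text{for all $x$ and $i$.}
\end{equation}

\emph{The constraints.} Fix $i$, and let $h$ generate $\Lambda=\Lambda_i$. For a word $z\in\F_2^{X/\Lambda}$, define its lift by $z^\uparrow(\xi)=z(\Lambda\xi)$. For $c\in\{0,1\}$, let
\[Y_c=\{z\in\F_2^{X/\Lambda}:z^\uparrow\in\cT,\ z(O_i)=c\}.\]
Constraints of $\cT$ in the same $\Lambda$-orbit impose the same condition on $z$. So $Y_c$ has a circuit of size $O(N/p)$. Fact~\ref{fact:pcpp} turns it into $(N/p)\,\mathrm{polylog}(N)$ constraints. This number is $O(N)$, because $p=\Theta(N^{1/12})$.

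The auxiliary variables of $\Psi_i$ are a word $\pi\in\F_2^X$, a word $z\in\F_2^{X/\Lambda}$, and those of the two applications of Fact~\ref{fact:pcpp}. There are four lists of constraints:
\begin{enumerate}
\item[(i)] the constraints of $\cT$, applied to $\pi$;
\item[(ii)] the equations $w(\xi)=z(\Lambda\xi)+\pi(\xi)+\pi(h^{-1}\xi)$, for $\xi\in X$;
\item[(iii)] the constraints for $z\in Y_0$, each enforced only if $b=0$;
\item[(iv)] the constraints for $z\in Y_1$, each enforced only if $b=1$.
\end{enumerate}
Repeat the shorter lists until all four sizes are within a factor of two. Together they form $\Psi_i$, which has size $O(N)$.

\emph{Completeness.} Let $w=\Enc(x)$ and $b=x_i$. Define $z$ by $z^\uparrow=e_\Lambda w$, and put $\pi=(h+h^3+\dots+h^{p-2})w$. Then $\pi\in\cT$ and $z\in Y_b$. Moreover,
\[(1+h)\pi=(h+h^2+\dots+h^{p-1})w=w+z^\uparrow.\]
So all four lists can be satisfied.

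\emph{Soundness.} Suppose that $\ham(w,\Enc(x))\le\Delta/8$ and that less than a $\zeta$ fraction of $\Psi_i$ is violated. If the constant $\zeta$ is small enough, then $\pi$ is within $\Delta/8$ of some $\pi_*\in\cT$, the word $z$ is within $\Delta/8$ of some $z_*\in Y_b$, and at most a $\Delta/8$ fraction of the equations (ii) fail. Lifting preserves relative distance. Hence the codeword
\[\Enc(x)+z_*^\uparrow+\pi_*+h\pi_*\in\cT\]
has relative weight at most $5\Delta/8$, and so it is zero. Sum its entries over $O_i$. The contributions of $\pi_*$ and $h\pi_*$ cancel, which leaves $x_i+pb=0$ in $\F_2$. Since $p$ is odd, $b=x_i$.
\end{proof}

\subsection{The Code and Its Decoder}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{1-in-3 clause} says that exactly one of three literals is true. Every Boolean constraint of constant arity can be expressed by constantly many such clauses, using new existentially quantified variables \cite{Sch}. Apply this to each constraint of $\Psi_i$. We get a list $\Phi_i$ of $O(n)$ clauses, on $O(n)$ variables, that satisfies both conclusions of Proposition~\ref{prop:cert} with some constant $\zeta'>0$ in place of $\zeta$.

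\emph{The encoding.} For each $x$ and $i$, fix a satisfying assignment of $\Phi_i$ that extends $(b,w)=(x_i,\Enc(x))$. The $i$-th \emph{block} of $C(x)$ stores:
\begin{itemize}
\item for each clause, one ternary symbol giving the position of its true literal;
\item for each variable $v$ other than $b$, including the entries of $w$, the bit $v\oplus x_i$.
\end{itemize}
The $n$ blocks are followed by a \emph{base table}. It consists of the least number of copies of $\Enc(x)$ that makes it at least half of the codeword. The total length is $O(n^2)$.

\emph{The decoder.} In a position meant to hold a bit, the symbol $2$ is read as $0$. On input $i$, the decoder runs one of the following tests, each with probability $1/2$.
\begin{enumerate}
\item[(A)] Pick a uniform position of the base table, say a copy of coordinate $\xi$. Read it and the bit stored for $w(\xi)$ in block $i$. Output their XOR.
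\item[(B)] Pick a uniform clause of $\Phi_i$ and one of its three positions uniformly. Let $v$ be the variable in that position. Read the symbol of the clause. It specifies whether the chosen literal is true, and hence predicts a value $\nu$ for $v$. If $v$ is the variable $b$, output $\nu$. Otherwise read the bit stored for $v$, and output its XOR with $\nu$.
\end{enumerate}
Both tests are non-adaptive and make at most two queries. On $C(x)$, both always output $x_i$.

\emph{Relaxed decoding.} Let $\delta_0=\Delta/32$ and $\ham(y,C(x))\le\delta_0$. Define an assignment to the variables of $\Phi_i$ as follows. Set $b=1-x_i$, and give every other variable the XOR of $1-x_i$ and its stored bit in $y$. Test (A) outputs $x_i$ exactly when $w(\xi)$ differs from the bit read in the base table. Test (B) outputs $x_i$ exactly when $\nu$ differs from the value assigned to $v$.

At most a $2\delta_0$ fraction of the base table is corrupted. So if $\ham(w,\Enc(x))>\Delta/8$, test (A) outputs $x_i$ with probability at least $\Delta/8-2\delta_0=\Delta/16$. Otherwise at least a $\zeta'$ fraction of the clauses is violated. In a violated clause, at least one of the three predictions is wrong, whatever symbol is stored. So test (B) outputs $x_i$ with probability at least $\zeta'/3$. The theorem follows with $\alpha_0=\min(\Delta/32,\zeta'/6)$.
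\end{proof}

\section{The Threshold at One Half}
\subsection{Nearly Quadratic Length Below One Half}
\begin{proof}[Proof of Theorem~\ref{thm:half}(a)]
Let $\eps=(1-2\alpha)/3$ and $\delta=\eps/2$, and take $L$ from Fact~\ref{fact:dpcp}. Let $\cT$, $\Enc$ and $O_i$ be as in~\eqref{eq:parity}.

We first amplify the distance, as in \cite{ABNNR}. Take a regular bipartite expander of constant degree between $X$ and $[N]$ in which every set of at least $\Delta N$ elements of $X$ has at least $(1-\eps/L)N$ neighbors. For $t\in[N]$, let $w[t]$ be the tuple of bits of $w$ at the neighbors of $t$. Distinct $w,w'\in\cT$ satisfy $w[t]=w'[t]$ for at most an $\eps/L$ fraction of the indices $t$.

Let $\chi_i(w)$ be the parity of $w$ on $O_i$. The language
\[\mathcal{L}_i=\bigl\{\bigl((w[t],\chi_i(w))\bigr)_{t\in[N]}:w\in\cT\bigr\}\]
has a constant alphabet and a circuit of size $O(N)$. Block $i$ of $C(x)$ is the labeling that Fact~\ref{fact:dpcp} gives for the word of $\mathcal{L}_i$ with $w=\Enc(x)$. The base table consists of just enough copies of $(\Enc(x)[t])_{t\in[N]}$ to fill at least half of the codeword. The length is $n^2\,\mathrm{polylog}(n)$. A received symbol that is invalid for its position is read as a fixed valid one.

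The decoder picks a uniform $t$, an edge $(u,v)\sim\mathcal{P}_t$, and a uniform copy of position $t$ in the base table. It reads the label of $u$ and applies $D_t$ to obtain a pair $(a,b)$. With probability $1/2$, it reads the label of $v$ and checks the edge. Otherwise, it checks that the chosen position of the base table holds $a$. It outputs $b$ if the check passes, and $\bot$ otherwise. This decoder is non-adaptive and has perfect completeness.

Now let $\ham(y,C(x))\le\delta$, and take the list that Fact~\ref{fact:dpcp} gives for block $i$ of $y$. For $r=1,2$, let $\mathcal{A}_r$ be the event that $b\ne x_i$ and the $r$-th check would pass. If both events occur, then one of the following holds.
\begin{itemize}
\item The edge is satisfied and $(a,b)$ matches no word of the list at $t$. This has probability at most $\eps$.
\item The chosen position of the base table is corrupted. This has probability at most $2\delta=\eps$.
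\item Some word of the list comes from a $w'\in\cT$ with $\chi_i(w')\ne x_i$ and $w'[t]=\Enc(x)[t]$. This has probability at most $L\cdot\eps/L=\eps$.
\end{itemize}
So the decoder outputs $1-x_i$ with probability $(\Pr[\mathcal{A}_1]+\Pr[\mathcal{A}_2])/2\le(1+3\eps)/2=1-\alpha$.
\end{proof}

\subsection{A Superquadratic Lower Bound Above One Half}
The next lemma says that, in a short code, well-spread sums of functions of two symbols have little correlation with the message bits on average.

\begin{lemma}\label{lem:spectral}
For $i\in[n]$, let $F_i(y)=c_i+\sum_{j,k\in[m]}\phi_{ijk}(y_j,y_k)$, where $c_i$ is a constant. Suppose that $\sum_k\|\phi_{ijk}\|_\infty\le r$ for all $i,j$, and that $\sum_j\|\phi_{ijk}\|_\infty\le r'$ for all $i,k$. Then for every map $C\colon\{0,1\}^n\to\Sigma^m$,
\[\E_{i,x}\bigl[(2x_i-1)F_i(C(x))\bigr]\le\sigma m\sqrt{2rr'\ln(2\sigma m)/n}.\]
\end{lemma}
\begin{proof}
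The constants $c_i$ contribute nothing, so assume they are zero. Let $A_i$ be the matrix with rows and columns indexed by $[m]\times\Sigma$ and with entry $\phi_{ijk}(a,a')$ in position $((j,a),(k,a'))$. Its absolute row sums are at most $\sigma r$, and its absolute column sums are at most $\sigma r'$. Hence $\|A_i\|\le\sigma\sqrt{rr'}$.

Let $v$ be the indicator vector of $\{(j,C(x)_j):j\in[m]\}$. Then $\|v\|^2=m$ and $F_i(C(x))=v^{\mathsf T}A_iv$. So $\sum_i(2x_i-1)F_i(C(x))\le m\|\sum_i(2x_i-1)A_i\|$. Apply Fact~\ref{fact:khin} and divide by $n$.
\end{proof}

\begin{lemma}\label{lem:puncture}
For all $\sigma,\delta,\eps$ there are constants $q\ge2$ and $a_0>0$ with the following property. Let $C$ be a $(2,\delta,1/2+\eps)$-RLDC with $m\le n^3$ and $n$ large enough. Then there are a number $N=O(m\log n/n)$, a set $S\subseteq[m]$ with $|S|\le N$, and a non-adaptive algorithm that, given $i$, makes at most $q$ queries to $C(x)_S$, such that:
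\begin{enumerate}
\item for each $i$, each coordinate is queried with probability at most $q/N$;
\item the algorithm guesses $x_i$ with advantage at least $2a_0$ on average over $i$ and $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the notation of Section~\ref{sec:structure} with $\tau=cn/(m\ln(2\sigma m))$, for a small constant $c>0$. For large $n$ we have $\tau\ge\lambda$.

Order each pair in $E_1$ so that its first endpoint is light. Then $F_i=P_1^1-P_1^0$ satisfies the hypothesis of Lemma~\ref{lem:spectral} with $r=\lambda$ and $r'=\tau$. By perfect completeness, $(2x_i-1)F_i(C(x))=P_1^{x_i}(C(x))$. So for small enough $c$,
\begin{equation}\label{eq:small}
\E_{i,x}P_1^{x_i}(C(x))\le\sigma\sqrt{4\sigma c/\delta}\le\eps/2.
\end{equation}

Next, take any $x'$ with $x'_i\ne x_i$. Consider the word that equals $C(x')$ on the light coordinates and $C(x)$ elsewhere. Applying~\eqref{eq:sound} to this word and the message $x'$ gives $P_0^{x_i}(C(x))\le1/2-\eps$. Define
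\[U^b=\sum_{u\text{ heavy}}\max_ag_{u,a}^b(C(x)).\]
Then $U^{x_i}\ge P_2^{x_i}(C(x))\ge1/2+\eps-P_1^{x_i}(C(x))$. On the other hand, $U^{1-x_i}\le1/2-\eps$ by~\eqref{eq:sound}. With~\eqref{eq:small}, this gives $\E_{i,x}[U^{x_i}-U^{1-x_i}]\ge3\eps/2$.

Let $\rho=K\lambda/\tau=O(\log n/n)$, where the constant $K$ makes the bound of Claim~\ref{clm:heavy} at most $\eps/24$. Put $N=3\rho m$. By Markov's inequality, we can fix an outcome $S$ of a $\rho$-sample with $|S|\le N$ and $\E_{i,x}\Err(C(x))\le\eps/8$. Define $\widehat U^b$ like $U^b$, with $\widehat g$ in place of $g$. Then
\begin{equation}\label{eq:gap}
\E_{i,x}\bigl[\widehat U^{x_i}-\widehat U^{1-x_i}\bigr]\ge5\eps/4.
\end{equation}

For heavy $u$, let $\widehat\mu_u=\rho^{-1}\sum_{j\in S\text{ light}}\omega_{uj}$. Then $\sum_u\widehat\mu_u\le Z$, where $Z:=N\lambda/\rho=6\sigma/\delta$. The algorithm picks each heavy $u$ with probability $\widehat\mu_u/Z$. With the remaining probability it makes no queries and sets $Y^0=Y^1=0$. Having picked $u$, it draws light coordinates $j_1,\dots,j_q\in S$ independently, choosing $j$ with probability $\omega_{uj}/(\rho\widehat\mu_u)$. It queries them and computes
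\[Y^b=\max_a\frac1q\sum_{t=1}^q\frac{f_{uj_t}^b(a,C(x)_{j_t})}{\omega_{uj_t}}\in[0,1].\]
Finally it outputs $1$ with probability $(1+Y^1-Y^0)/2$, and $0$ otherwise.

Each $j_t$ equals a given coordinate with probability at most $\lambda/(\rho Z)=1/N$. This proves item 1.

Given $u$, the average corresponding to $a$ has mean $\widehat g_{u,a}^{\,b}(C(x))/\widehat\mu_u$ and variance at most $1/q$. So the largest of the $\sigma$ deviations has expectation at most $\sqrt{\sigma/q}$. It follows that $|Z\,\E Y^b-\widehat U^b|\le Z\sqrt{\sigma/q}$ for all $i$ and $x$. Choose $q$ to make this at most $\eps/8$. By~\eqref{eq:gap}, the average advantage is at least $\eps/(2Z)$. This proves item 2 with $a_0=\eps/(4Z)$.
\end{proof}

We finish with the argument of Katz and Trevisan \cite{KT}.

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
We may assume that $m\le n^3$ and that $n$ is large, so Lemma~\ref{lem:puncture} applies. An advantage is at most $1/2$. Hence at least $2a_0n$ indices $i$ have advantage at least $a_0$ over a uniform $x$.

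Fix such an $i$. Call a query set \emph{good} if, conditioned on the algorithm choosing it, the advantage is at least $a_0/2$. A good set is chosen with probability at least $a_0$, and the empty set is not good. Let $\mathcal{M}$ be a maximal family of disjoint good sets. Its union meets every good set. So $a_0\le q|\mathcal{M}|\cdot q/N$, that is, $|\mathcal{M}|\ge a_0N/q^2$.

Let $\rho'=\min\{1,(q^2/(a_0N))^{1/q}\}$. A $\rho'$-sample of $S$ contains a member of $\mathcal{M}$ with probability at least $1/2$. When it does, run the algorithm conditioned on the first such member. Otherwise guess at random. This has advantage at least $a_0/4$.

Lemma~\ref{lem:info} now gives $n=O(\rho'N)=O(N^{1-1/q})$. Since $N=O(m\log n/n)$, we obtain $m=\Omega(n^{2+1/(q-1)}/\log n)$. The theorem follows with $\gamma=1/q$.
\end{proof}

\subsection{An Exponential Lower Bound for Non-adaptive Ternary Decoders}
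For three symbols we replace the maximum over symbols by the quadratic polynomial
\[Q(\ell_0,\ell_1,\ell_2)=\frac{\ell_0+\ell_1+\ell_2}{3}+\frac16\sum_{a<a'}(\ell_a-\ell_{a'})^2.\]

\begin{claim}\label{clm:Q}
For $\ell\in[0,1]^3$ we have $Q(\ell)\le\max_a\ell_a$. If $\max_a\ell_a=1$, then $Q(\ell)\ge2/3$.
\end{claim}
\begin{proof}
Let $\bar\ell$ be the mean of the three entries. Then $Q(\ell)=\sum_a\bigl(\frac13+\frac{\ell_a-\bar\ell}{2}\bigr)\ell_a$. The coefficients sum to $1$, and they are nonnegative because $\ell_a-\bar\ell\ge-2/3$. This proves the first statement. The second follows from symmetry and the identity $Q(1,s,t)=\frac23+\frac16\bigl(s^2+t^2+(s-t)^2\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ternary}]
Fix $i$, and use the notation of Section~\ref{sec:structure} with $\tau=\lambda=6/(\delta m)$. Every coordinate is now light or heavy, so $E_1$ consists of the pairs of light coordinates. Since the decoder is non-adaptive, $\omega_e$ is the probability that it reads $e$. When $x_i=1$, perfect completeness gives $f_e^1(C(x))=\omega_e$ for all $e$.

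For heavy $u$, let $\mu_u=\sum_{j\text{ light}}\omega_{uj}$. Sums over $u$ below range over the heavy coordinates with $\mu_u>0$. Put $\mu=\sum_u\mu_u$ and $\nu=\sum_{e\in E_1}\omega_e$. Define
\[\ell_{u,a}(y)=g_{u,a}^1(y)/\mu_u\in[0,1],\qquad \pi_{u,a}=\Pr_x[C(x)_u=a\mid x_i=1].\]
Write $\ell_u=(\ell_{u,0},\ell_{u,1},\ell_{u,2})$, and consider two functions of the light coordinates:
\begin{align*}
F'(y)&=P_1^1(y)+\sum_u\mu_uQ(\ell_u(y)),\\
F''(y)&=(1-\mu-\nu)+P_1^1(y)+\sum_u\mu_u\sum_a\pi_{u,a}\ell_{u,a}(y).
\end{align*}

Suppose first that $x_i=0$. Replace each symbol $C(x)_u$ by an $a$ that maximizes $\ell_{u,a}(C(x))$. By Claim~\ref{clm:Q}, the decoder then outputs $1$ with probability at least $F'(C(x))$. Alternatively, replace the heavy coordinates by those of $C(x')$, for a uniform $x'$ with $x'_i=1$. The decoder then outputs $1$ with average probability exactly $F''(C(x))$. By~\eqref{eq:sound}, both values are at most $1/2-\eps$.

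Now let $x$ be uniform subject to $x_i=1$. We have $\ell_{u,a}(C(x))=1$ whenever $a=C(x)_u$. So Claim~\ref{clm:Q} gives $F'(C(x))\ge2\mu/3$. For the same reason $\E\,\ell_{u,a}(C(x))\ge\pi_{u,a}$, and hence
\[\E\,F''(C(x))\ge1-\mu+\sum_u\mu_u\sum_a\pi_{u,a}^2\ge1-2\mu/3.\]
Thus $F_i=F'+F''$ has mean at least $1$ on codewords with $x_i=1$, and at most $1-2\eps$ on codewords with $x_i=0$. Therefore $\E_x[(2x_i-1)F_i(C(x))]\ge\eps$ for every $i$.

It remains to write $F_i$ in the form required by Lemma~\ref{lem:spectral}. Apart from a constant, it has three kinds of terms, all on light coordinates.
\begin{itemize}
\item Each $e\in E_1$, ordered arbitrarily, contributes a term of absolute value at most $2\omega_e$.
\item The parts linear in $\ell$ contribute a term of absolute value at most $2\sum_u\omega_{uj}$ at $(j,j)$.
\item The quadratic part of $Q$ contributes a term of absolute value at most $\frac12\sum_u\omega_{uj}\omega_{uk}/\mu_u$ at $(j,k)$.
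\end{itemize}
So Lemma~\ref{lem:spectral} applies with $r=r'=5\lambda$. It gives $\eps\le(90/\delta)\sqrt{2\ln(6m)/n}$, that is, $m\ge\frac16\exp(\eps^2\delta^2n/16200)$.
\end{proof}

\end{document}
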